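\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\SO}{\mathrm{SO(3)}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Out}{\mathcal{O}}

\title{A global exponential observer for velocity-aided attitude estimation with an intermittent or absent rate gyro, under sharp conditions on the motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the attitude of a rigid body from its linear velocity, its specific acceleration and a known magnetic field, all measured in body axes, with a rate gyro that may be unavailable for arbitrarily long periods, or always. The angular velocity is arbitrary. We assume that the status of the gyro has a dwell time, and that velocity and acceleration are bounded during outages. The observer is uniformly globally exponentially convergent, with a finite gain from small measurement errors, if during outages the velocity stays away from the line of the magnetic field and does not linger near one half of the magnetic meridian plane. Both conditions are necessary for any estimator with a finite noise gain, even one that is only locally uniformly exponentially convergent. We give a formula for the supremum of the rates of such estimators, and the observer achieves every smaller rate globally. Without outages and with a suitable tuning, it is the scalar-gain observer of Martin, Sarras, Hua and Hamel.
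\end{abstract}

\section{Introduction}\label{sec:intro}
The accelerometer of a maneuvering vehicle does not indicate the vertical, and a velocity sensor is a common remedy. For a velocity measured in body axes, local convergence of an attitude observer was obtained in~\cite{BMR}, and almost global convergence in~\cite{HMH}. Martin, Sarras, Hua and Hamel~\cite{MSHH} then reached uniform global exponential convergence by letting the estimate leave~$\SO$. Later work added a second stage on the sphere or on~$\SO$~\cite{BBCC}, and allowed intermittent velocity and vector measurements~\cite{WT} or partial velocity measurements~\cite{HHS,NBH}. For a velocity in Earth axes, see~\cite{vGHM}, and~\cite{GFJS,BT} where a constant gyro bias is estimated. All these observers are driven by a rate gyro at all times, so their guarantees stop when it saturates or fails. Gyro-free schemes exist, but those we know rely on other information, such as the acceleration in Earth axes derived from GPS~\cite{GEPP} or a flight model~\cite{FCP}.

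This paper removes from the main theorem of~\cite{MSHH} the assumption that the angular velocity is always measured, and determines exactly how far this can be done. No model of the angular velocity, and no bound on it, replaces the measurement. Under the dwell-time and boundedness assumptions of section~\ref{sec:model}, everything is decided by two quantities attached to the outages: the speed~$r$ across the magnetic field, and an explicit critical rate~$\lambda^*$.
\begin{itemize}
\item If $r$ is bounded away from zero and $\lambda^*>0$, the observer converges uniformly, globally and exponentially, at any chosen rate below~$\lambda^*$. It has a finite gain from small measurement errors (Theorem~\ref{th:main}).
\item If either condition fails, no estimator with a finite noise gain converges uniformly exponentially, even locally. No such estimator has a rate above~$\lambda^*$ (Theorem~\ref{th:converse}).
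\item With $r$ bounded away from zero, $\lambda^*=+\infty$ exactly when the eastward velocity is persistently exciting during outages (Proposition~\ref{pr:rate}).
\end{itemize}
For instance, no gyro at all is needed in straight level motion at constant nonzero speed, on any track other than magnetic north or south, however the body tumbles. Without outages the conditions are void, and we recover the theorem of~\cite{MSHH} for scalar gains. There is a price: during outages the tilt estimate depends on the magnetometer. We show that this is unavoidable unless the velocity is vertical.

The idea of enlarging the state space is taken from~\cite{MSHH}. The new point is that three rotation-invariant functions of the state obey a \emph{linear} system which does not contain the angular velocity. This system turns out to be detectable whenever the original problem is locally solvable, so that a Kalman--Bucy observer can be applied to it without loss.

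Section~\ref{sec:model} derives the linear system. Section~\ref{sec:observer} gives the observer, its convergence proof and the converse. Section~\ref{sec:examples} works out some motions in closed form.

\section{The design model}\label{sec:model}
A \emph{motion} is a $C^1$ curve $(R,V):[0,\infty)\to\SO\times\RR^3$, giving the attitude and the velocity in North-East-Down axes $(E_1,E_2,E_3)$. The angular velocity~$\omega$ and the specific acceleration~$a$ are defined by
\[
\dot R=RS(\omega),\qquad \dot V=gE_3+Ra,
\]
where $S(\omega)z:=\omega\times z$. The magnetic field is a known unit vector $B=(B_1,0,B_3)^T$ with $B_1>0$, and we write
\[
h:=gB_1,\qquad \sigma:=gB_3 .
\]
As in~\cite{MSHH}, the state is $X:=(v,\gamma,\beta):=(R^TV,gR^TE_3,R^TB)\in\RR^9$. It satisfies
\begin{equation}\label{eq:model}
\dot v=v\times\omega+\gamma+a,\qquad \dot\gamma=\gamma\times\omega,\qquad \dot\beta=\beta\times\omega,
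\end{equation}
and it determines the attitude through
\begin{equation}\label{eq:R}
R^T=\begin{pmatrix}\dfrac{g\beta-B_3\gamma}{h}&\dfrac{\gamma\times\beta}{h}&\dfrac{\gamma}{g}\end{pmatrix}.
\end{equation}

The time axis is divided into consecutive intervals, closed on the left and open on the right, on which the gyro is alternately available and unavailable. Intervals of the second kind are \emph{outages}, and $\Out$ is their union. The cases $\Out=\emptyset$ and $\Out=[0,\infty)$ are allowed. The observer knows only the present status of the gyro. The following are standing assumptions.
\begin{itemize}
\item[(A1)] Each interval has length at least $\tau$, for some $\tau>0$.
\item[(A2)] On $\Out$ we have $\abs v\le\bar v$ and $\abs a\le\bar a$, for some constants $\bar v,\bar a$.
\end{itemize}
The observer does not use $\tau$, $\bar v$ or $\bar a$.

The measurements $v_m=v+\nu_v$, $a_m=a+\nu_a$ and $\beta_m=\beta+\nu_\beta$ are always available, while $\omega_m=\omega+\nu_\omega$ is available only outside~$\Out$. The errors are piecewise continuous and include both biases and noise. Their size since the starting time~$t_0$ is
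\[
\delta(t):=\sup_{[t_0,t]}\bigl(\abs{\nu_v}+\abs{\nu_a}+\abs{\nu_\beta}+(1+\abs v)\abs{\nu_\omega}\bigr),
\]
where the last term is omitted on~$\Out$.

We now eliminate~$\omega$. Let $r:=\abs{\beta\times v}$. When $r>0$, the vectors
\[
f_3:=\beta,\qquad f_2:=\frac{\beta\times v}{r},\qquad f_1:=f_2\times f_3
\]
form a direct orthonormal frame $(f_1,f_2,f_3)$ built from measured quantities. Put $a_i:=\inner a{f_i}$ and $\gamma_i:=\inner\gamma{f_i}$. Since $\gamma_3=\sigma$ and $\abs\gamma=g$, there is an angle~$\alpha$ with $\gamma_1=h\cos\alpha$ and $\gamma_2=h\sin\alpha$. Evaluating the inner products in Earth axes gives
\begin{equation}\label{eq:polar}
r\cos\alpha=B_1V_3-B_3V_1,\qquad r\sin\alpha=V_2 .
\end{equation}
Thus $(r,\alpha)$ are polar coordinates of the projection of~$V$ on the plane normal to~$B$. They do not depend on the attitude.

\begin{lem}\label{le:linear}
On an interval where $r>0$, the vector $x:=(r,r\gamma_1,r\gamma_2)^T$ satisfies $\dot x=Ax+u$ with
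\begin{equation}\label{eq:A0}
A:=\frac1r\begin{pmatrix}0&1&0\\0&a_1&a_2\\0&-a_2&a_1\end{pmatrix},\qquad
u:=\begin{pmatrix}a_1\\h^2\\0\end{pmatrix}.
\end{equation}
Moreover $\frac{d}{dt}\inner v\beta=\sigma+a_3$, and
\begin{equation}\label{eq:ralpha}
\dot r=a_1+h\cos\alpha,\qquad r\dot\alpha=-a_2-h\sin\alpha .
\end{equation}
\end{lem}

\begin{proof}
Inner and triple products are invariant under rotations, so the terms in~$\omega$ cancel from their derivatives. This gives the formula for $\inner v\beta$. Write $z_\perp:=z-\inner z\beta\beta$. Then $v_\perp=rf_1$, and by~\eqref{eq:model},
\[
\dot v_\perp=v_\perp\times\omega+\gamma_\perp+a_\perp,\qquad \dot\gamma_\perp=\gamma_\perp\times\omega .
\]
Differentiating $x_1=\abs{v_\perp}$, $x_2=\inner{v_\perp}{\gamma_\perp}$ and $x_3=\inner{\beta\times v_\perp}{\gamma_\perp}$, we find
\[
\dot x_1=\gamma_1+a_1,\qquad \dot x_2=h^2+a_1\gamma_1+a_2\gamma_2,\qquad \dot x_3=a_1\gamma_2-a_2\gamma_1 .
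\]
This is~\eqref{eq:A0} and the first equation of~\eqref{eq:ralpha}. The second follows from $r^2h^2\dot\alpha=x_2\dot x_3-x_3\dot x_2$.
\end{proof}

The equation for~$\alpha$ has the form of the equation of the Prytz planimeter, whose flow consists of M\"obius transformations~\cite{Foote}. This is what suggests looking for a linear model.

The design model is the switched linear system $\dot x=Ax+u$, $y=Cx$. On~$\Out$, it is given by Lemma~\ref{le:linear} with $y:=r$. Outside~$\Out$, it is~\eqref{eq:model}, that is
\begin{equation}\label{eq:A1}
x:=X,\qquad
A:=\begin{pmatrix}-S(\omega)&I&0\\0&-S(\omega)&0\\0&0&-S(\omega)\end{pmatrix},\qquad
u:=\begin{pmatrix}a\\0\\0\end{pmatrix},\qquad y:=\begin{pmatrix}v\\\beta\end{pmatrix}.
\end{equation}

\section{The observer and its analysis}\label{sec:observer}
\subsection{The observer}
A subscript~$m$ on $r,f_i,A,u,y$ means that the defining formula is evaluated on the measurements. Between switching times the observer is a Kalman--Bucy filter~\cite{KB} with exponential weighting~\cite{AM69}:
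\begin{align}
\dot{\hat x}&=A_m\hat x+u_m-PC^T(C\hat x-y_m),\label{eq:obs}\\
\dot P&=2\lambda P+A_mP+PA_m^T-PC^TCP+Q.\label{eq:ric}
\end{align}
Here $\lambda\ge0$ is the desired rate. The matrix $Q$ is a fixed symmetric positive definite matrix in each of the two modes. The modes are linked by the affine maps
\begin{align*}
\Pi(\hat v,\hat\gamma,\hat\beta)&:=r_m\bigl(1,\ \inner{\hat\gamma}{f_{1m}},\ \inner{\hat\gamma}{f_{2m}}\bigr),\\
\Lambda(\hat x_1,\hat x_2,\hat x_3)&:=\Bigl(v_m,\ \frac{\hat x_2f_{1m}+\hat x_3f_{2m}}{r_m}+\sigma\beta_m,\ \beta_m\Bigr).
\end{align*}
With exact measurements, they send the true state of one mode to that of the other. When an outage begins we set $\hat x^+:=\Pi(\hat x^-)$, and when it ends we set $\hat x^+:=\Lambda(\hat x^-)$. In both cases,
\begin{equation}\label{eq:jump}
P^+:=JP^-J^T+I,
\end{equation}
where $J$ is the linear part of the map applied. States are taken right-continuous.

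The observer starts at a time~$t_0$ from any guess $\hat X_0\in\RR^9$. We take $\hat x(t_0):=\hat X_0$ if $t_0\notin\Out$, and $\hat x(t_0):=\Pi(\hat X_0)$ otherwise. We take $P(t_0):=P_0$, a fixed symmetric positive definite matrix in each mode. As long as $A_m$ is locally bounded, the solution of~\eqref{eq:ric}--\eqref{eq:jump} exists and stays positive definite, by the standard theory of the Riccati equation~\cite{KB}. The estimate $\hat X=(\hat v,\hat\gamma,\hat\beta)$ is $\hat x$ outside~$\Out$, and $\Lambda(\hat x)$ on~$\Out$. No measurement is differentiated.

\subsection{Convergence analysis}
The first condition on the motion is that
\begin{equation}\label{eq:r0}
r\ge r_0\quad\text{on }\Out,\text{ for some }r_0>0.
\end{equation}
To state the second, put $c:=h\cos\alpha/r$. By~\eqref{eq:ralpha}, a small error on~$\alpha$ decays by itself at the instantaneous rate~$c$, and it shows in~$\dot r$ with a weight proportional to $\sin\alpha$. We therefore define the \emph{critical rate} $\lambda^*\in(-\infty,+\infty]$ as the supremum of the real numbers~$\mu$ for which there is $\kappa>0$ such that
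\begin{equation}\label{eq:H}
\int_s^t\bigl(c+\kappa\sin^2\alpha-\mu\bigr)\ge-\kappa\qquad\text{for every interval }[s,t]\subset\Out.
\end{equation}
It depends on the motion only through the velocity~$V$ during outages. It is $+\infty$ if there are no outages, or if their lengths are bounded.

\begin{thm}\label{th:main}
Assume \textup{(A1)}, \textup{(A2)} and~\eqref{eq:r0}, and let $0\le\lambda<\lambda^*$. There are $\lambda'>\lambda$ and $M,\delta_0>0$ such that
\begin{equation}\label{eq:main}
\abs{\hat X(t)-X(t)}\le Me^{-\lambda'(t-t_0)}\abs{\hat X_0-X(t_0)}+M\delta(t)
\end{equation}
for every $\hat X_0\in\RR^9$ and all $t\ge t_0\ge0$ with $\delta(t)\le\delta_0$.

The constants depend only on $g$, $B$, the tuning $(\lambda,Q,P_0)$, the numbers $\tau,\bar v,\bar a,r_0$, and a pair $(\mu,\kappa)$ with $\mu>\lambda$ satisfying~\eqref{eq:H}. The hypotheses on the motion are used only on $[t_0,t]$.
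\end{thm}

With exact measurements, \eqref{eq:main} is uniform global exponential convergence, with constants independent of~$\omega$.

We write $\lesssim$ for an inequality up to a factor depending only on the data listed in the theorem. Take first $\delta_0\le1$ so small that $r_m\ge r_0/2$ during outages and at switching times. At those times $r_m$, $f_{im}$ and the expressions~\eqref{eq:A0} are smooth functions of measurements lying in a fixed compact set. They are therefore bounded, and differ from their true values by $\lesssim\delta$. It follows that the matrices~$J$ are bounded. By~\eqref{eq:A1}, the symmetric part of~$A_m$ is bounded in both modes.

The core of the proof is the next lemma. It shows that the scalar condition~\eqref{eq:H} makes the enlarged linear system uniformly detectable, in a sense close to that of~\cite{AM81}.

\begin{lem}\label{le:detect}
Under the assumptions of Theorem~\ref{th:main}, for every $\eta>0$ there are $T,M_1,\delta_1>0$, depending only on $\eta$ and the listed data, with the following property. If $[s,s+T]\subset\Out$ and the measurement errors on this interval have size at most~$\delta_1$, then every solution of $\dot\xi=A_m\xi+d$, with $d\in L^2$, satisfies
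\[
\abs{\xi(s+T)}^2\le\eta e^{-2\lambda T}\abs{\xi(s)}^2+M_1\int_s^{s+T}\bigl(\abs{C\xi}^2+\abs d^2\bigr).
\]
\end{lem}

\begin{proof}
Let $\Gamma:=(\bar v/r_0)\exp(\kappa+2\kappa\bar v/h)$. Since $\mu>\lambda$, we can fix $T>0$ with
\begin{equation}\label{eq:T}
\Gamma^2e^{-2\mu T}<\eta e^{-2\lambda T}.
\end{equation}
Suppose the claim fails with $(M_1,\delta_1)=(j,1/j)$ for all large integers~$j$. Shifting time and normalizing, we obtain motions on $[0,T]$ that satisfy the hypotheses with the same constants, and solutions~$\xi^j$ such that
\[
\abs{\xi^j(T)}=1,\qquad \eta e^{-2\lambda T}\abs{\xi^j(0)}^2\le1,\qquad \xi^j_1\to0\ \text{ and }\ d^j\to0\ \text{ in }L^2 .
\]
By Gronwall's inequality the $\xi^j$ are uniformly bounded, hence bounded in $H^1(0,T)$, and $(A^j_m-A^j)\xi^j\to0$ uniformly. By~\eqref{eq:ralpha} the pairs $(r^j,\alpha^j)$ are uniformly Lipschitz, and we may take $\alpha^j(0)\in[0,2\pi]$.

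Along a subsequence, $(\xi^j,r^j,\alpha^j)$ converges uniformly to some $(\xi,r,\alpha)$, and $(a^j_1,a^j_2)$ converges weakly-$*$ in~$L^\infty$ to some $(a_1,a_2)$. All the differential equations are affine in $(a_1,a_2)$, so we can pass to the limit in their integral forms. The limit satisfies $\dot\xi=A\xi$ and~\eqref{eq:ralpha} almost everywhere. It also satisfies $r_0\le r\le\bar v$, the inequality~\eqref{eq:H} on $[0,T]$, and $\xi_1\equiv0$.

The first row of~\eqref{eq:A0} now gives $\xi_2\equiv0$. The other two give $a_2\xi_3=0$ and $\dot\xi_3=(a_1/r)\xi_3$ almost everywhere. Since $\abs{\xi_3(T)}=1$, the function $\xi_3$ never vanishes, and so $a_2=0$ almost everywhere. Then~\eqref{eq:ralpha} yields
\[
\frac{d}{dt}\cos\alpha=\frac hr\sin^2\alpha,\qquad\text{hence}\qquad\int_0^T\sin^2\alpha\le\frac{2\bar v}{h}.
\]
This bound does not depend on~$T$. Inserting it in~\eqref{eq:H}, we get $\int_0^Tc\ge\mu T-\kappa-2\kappa\bar v/h$. Finally $a_1/r=\dot r/r-c$, so
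\[
1=\abs{\xi_3(T)}=\frac{r(T)}{r(0)}\exp\Bigl(-\int_0^Tc\Bigr)\abs{\xi_3(0)}\le\Gamma e^{-\mu T}\abs{\xi(0)} .
\]
As $\eta e^{-2\lambda T}\abs{\xi(0)}^2\le1$, this contradicts~\eqref{eq:T}.
\end{proof}

We next bound~$P$, using the minimum-energy interpretation of its inverse~\cite{Mortensen}. By~\eqref{eq:ric}, $N:=P^{-1}$ satisfies
\begin{equation}\label{eq:N}
\dot N=-2\lambda N-NA_m-A_m^TN+C^TC-NQN .
\end{equation}

\begin{lem}\label{le:P}
Under the assumptions of Theorem~\ref{th:main}, there are $\delta_0,\bar p>0$, depending only on the listed data, such that $P(t)\le\bar pI$ whenever $\delta(t)\le\delta_0$.
\end{lem}

\begin{proof}
Let $t_1<t_2<\cdots$ be the switching times after~$t_0$. Call \emph{path} a function~$\xi$ with $\dot\xi=A_m\xi+d$ between these times and $\xi^+=J\xi^-+d_k$ at~$t_k$. Its cost on $[s,t]$ is
\[
D(s,t):=\int_s^t\bigl(\abs{C\xi}^2+\abs d^2\bigr)+\sum_{s<t_k\le t}\abs{d_k}^2 .
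\]
The symmetric part of~$A_m$ and the matrices~$J$ are bounded. By (A1) and Gronwall's inequality, for each $L>0$ there is thus a constant $G(L)\ge1$ such that
\begin{equation}\label{eq:growth}
\abs{\xi(t)}^2\le G(L)\bigl(\abs{\xi(s)}^2+D(s,t)\bigr)\qquad\text{if }0\le t-s\le L .
\end{equation}
Moreover,
\begin{equation}\label{eq:gyro}
\abs{\xi(s+\tau/2)}^2\lesssim D(s,s+\tau/2)\qquad\text{if }[s,s+\tau/2]\cap\Out=\emptyset .
\end{equation}
To see this, multiply each of the three blocks of~$\xi$ and~$d$ by the rotation~$U$ defined by $\dot U=US(\omega_m)$, $U(s)=I$. Norms and cost are unchanged, and the system becomes~\eqref{eq:A1} with $\omega=0$. That system is time-invariant and observable. So~\eqref{eq:gyro} follows from the positivity of its Gramian and from variation of constants.

Apply Lemma~\ref{le:detect} with $\eta:=e^{-4\lambda\tau}/G(\tau)^2$, reduce $\delta_0$ so that $\delta_0\le\delta_1$, and set $L:=T+2\tau$. We claim that for some constant~$M_2$ and all $t\ge t_0+L$,
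\begin{equation}\label{eq:window}
\abs{\xi(t)}^2\le e^{-2\lambda L}\abs{\xi(t-L)}^2+M_2D(t-L,t).
\end{equation}
If $[t-T-\tau,t-\tau]\subset\Out$, use Lemma~\ref{le:detect} on this interval and~\eqref{eq:growth} on the two adjacent intervals of length~$\tau$. Otherwise, by (A1), $[t-L,t]$ contains a closed interval of length~$\tau/2$ disjoint from~$\Out$. Then \eqref{eq:gyro} and~\eqref{eq:growth} give $\abs{\xi(t)}^2\lesssim D(t-L,t)$. This proves~\eqref{eq:window}.

Multiply~\eqref{eq:window} by $e^{2\lambda t}$, sum over consecutive windows, and use~\eqref{eq:growth} on the remaining initial piece. Every path is seen to satisfy
\begin{equation}\label{eq:weighted}
e^{2\lambda t}\abs{\xi(t)}^2\lesssim e^{2\lambda t_0}\abs{\xi(t_0)}^2+\int_{t_0}^te^{2\lambda s}\bigl(\abs{C\xi}^2+\abs d^2\bigr)ds+\sum_{t_0<t_k\le t}e^{2\lambda t_k}\abs{d_k}^2 .
\end{equation}

Now prescribe $\xi(t)$ arbitrarily and build a path backwards. Between switching times take $d:=QN\xi$. At~$t_k$ take $d_k:=N^+\xi^+$ and $\xi^-:=P^-J^Td_k$, so that $\xi^+=J\xi^-+d_k$ by~\eqref{eq:jump}. By \eqref{eq:N} and~\eqref{eq:jump}, the function $W:=\inner\xi{N\xi}$ satisfies
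\[
\dot W=-2\lambda W+\abs{C\xi}^2+\inner d{Q^{-1}d},\qquad W^+=W^-+\abs{d_k}^2 .
\]
Integrating, we see that the right side of~\eqref{eq:weighted} is $\lesssim e^{2\lambda t}W(t)$. Hence $\abs{\xi(t)}^2\lesssim\inner{\xi(t)}{N(t)\xi(t)}$ for every value of~$\xi(t)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The error $\tilde x:=\hat x-x$ obeys
\[
\dot{\tilde x}=A_m\tilde x+w-PC^T(C\tilde x-\nu_y),\qquad \tilde x^+=J\tilde x^-+w_k .
\]
Here $w:=(A_m-A)x+u_m-u$ and $\nu_y:=y_m-y$, while $w_k$ is $\Pi(x^-)-x^+$ or $\Lambda(x^-)-x^+$. On $[t_0,t]$, all three are $\lesssim\delta(t)$ in norm. During outages and at switching times, this follows from the remarks after the theorem, since $x$ is then bounded. Outside~$\Out$, it follows from $w=(v\times\nu_\omega+\nu_a,\ \gamma\times\nu_\omega,\ \beta\times\nu_\omega)$.

Take the Lyapunov function $W:=\inner{\tilde x}{N\tilde x}$, and let $q>0$ satisfy $Q\ge qI$ in both modes. By~\eqref{eq:N} and Young's inequality,
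\begin{align*}
\dot W&=-2\lambda W-\abs{C\tilde x}^2+2\inner{C\tilde x}{\nu_y}-\inner{N\tilde x}{QN\tilde x}+2\inner{N\tilde x}w\\
&\le-2\lambda W-\frac q2\abs{N\tilde x}^2+\abs{\nu_y}^2+\frac2q\abs w^2 .
\end{align*}
Lemma~\ref{le:P} gives $\abs{N\tilde x}^2\ge W/\bar p$. The first two terms are therefore at most $-2\lambda'W$, with $\lambda':=\lambda+q/(4\bar p)$.

At a switching time, put $z:=N^+\tilde x^+$. By the Cauchy--Schwarz inequality,
\[
W^+=\inner{J^Tz}{\tilde x^-}+\inner z{w_k}\le\bigl(\inner{J^Tz}{P^-J^Tz}+\abs z^2\bigr)^{1/2}\bigl(W^-+\abs{w_k}^2\bigr)^{1/2}.
\]
The first factor equals $(W^+)^{1/2}$ by~\eqref{eq:jump}, so $W^+\le W^-+\abs{w_k}^2$. By (A1), we have $\sum_{t_0<t_k\le t}e^{-2\lambda'(t-t_k)}\le(1-e^{-2\lambda'\tau})^{-1}$. Consequently
\[
\abs{\tilde x(t)}^2\le\bar pW(t)\lesssim e^{-2\lambda'(t-t_0)}\abs{\tilde x(t_0)}^2+\delta(t)^2 .
\]
The definitions of $\Pi$ and~$\Lambda$ give $\abs{\tilde x(t_0)}\lesssim\abs{\hat X_0-X(t_0)}+\delta(t)$ and $\abs{\hat X(t)-X(t)}\lesssim\abs{\tilde x(t)}+\delta(t)$, and \eqref{eq:main} follows.
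\end{proof}

An attitude estimate is obtained by projection, as in~\cite{MSHH}. It may be discontinuous in time.

\begin{cor}
Let $\tilde R$ be given by~\eqref{eq:R} with $(\hat\gamma,\hat\beta)$ in place of $(\gamma,\beta)$, and let $\hat R$ be any rotation closest to~$\tilde R$ in the Frobenius norm. Under the assumptions of Theorem~\ref{th:main}, $\lVert\hat R(t)-R(t)\rVert$ is bounded by a constant multiple of the right side of~\eqref{eq:main}.
\end{cor}

\begin{proof}
If $\abs{\hat X-X}\le1$, then $\lVert\hat R-R\rVert\le2\lVert\tilde R-R\rVert\lesssim\abs{\hat X-X}$. Otherwise $\lVert\hat R-R\rVert\le2\sqrt3\le2\sqrt3\,\abs{\hat X-X}$.
\end{proof}

The critical rate can be described by excitation conditions. A \emph{$T$-window} is a closed interval of length~$T$ contained in~$\Out$.

\begin{prop}\label{pr:rate}
Assume \textup{(A2)} and~\eqref{eq:r0}.
\begin{itemize}
\item[\textup{(a)}] If there are $T,\eta>0$ such that every $T$-window satisfies $\int\sin^2\alpha\ge\eta$ or $\int c\ge\mu T$, then $\lambda^*\ge\mu$.
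\item[\textup{(b)}] $\lambda^*=+\infty$ if and only if there are $T,\eta>0$ such that $\int V_2^2\ge\eta$ on every $T$-window.
\item[\textup{(c)}] $\lambda^*>0$ if and only if there are $T,\eta>0$ such that $\int(1+\cos\alpha)\ge\eta$ on every $T$-window.
\end{itemize}
\end{prop}

\begin{proof}
(a) We have $c-\mu\ge-b$ with $b:=h/r_0+\abs\mu$. Take $\kappa:=bT\max(1,1/\eta)$. The integral in~\eqref{eq:H} is then nonnegative on every $T$-window, and at least $-bT\ge-\kappa$ on every shorter interval. Cutting $[s,t]$ into $T$-windows and a remainder proves~\eqref{eq:H}.

(b) By~\eqref{eq:polar} and $r_0\le r\le\bar v$, we may replace $V_2^2$ by $\sin^2\alpha$. Sufficiency follows from~(a). Conversely, \eqref{eq:H} with $\mu\ge h/r_0+1$ gives $\kappa\int\sin^2\alpha\ge T-\kappa$ on every $T$-window, and we take $T:=2\kappa$.

(c) Suppose \eqref{eq:H} holds with $\mu>0$. Since $c\le(h/r_0)(1+\cos\alpha)$ and $\sin^2\alpha\le2(1+\cos\alpha)$, every $T$-window satisfies
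\[
\Bigl(\frac h{r_0}+2\kappa\Bigr)\int(1+\cos\alpha)\ge\mu T-\kappa,
\]
and the right side is positive for large~$T$.

Conversely, let $T,\eta$ be as stated. By~\eqref{eq:ralpha}, $\alpha$ has Lipschitz constant $(\bar a+h)/r_0$ on each outage. So there is $\eta'\in(0,\eta]$ such that, on any $T$-window with $\int\sin^2\alpha<\eta'$, we have $\abs{\cos\alpha}\ge1/2$ throughout. On such a window $\cos\alpha$ has constant sign. A negative sign would give $1+\cos\alpha\le\sin^2\alpha$, contradicting the hypothesis. Hence $c\ge h/(2\bar v)$ on the window, and (a) gives $\lambda^*\ge h/(2\bar v)$.
\end{proof}

By~(c), the velocity must only avoid lingering near $\alpha=\pi$. By~\eqref{eq:polar}, this is the half of the magnetic meridian plane that is bounded by the line of~$B$ and contains the upward vertical.

\subsection{Local behavior and the best possible rate}
We now show that the hypotheses of Theorem~\ref{th:main} cannot be weakened by changing the observer, or by asking only for local convergence. An \emph{estimator} is any rule that produces $\hat\gamma(t)$ from a starting time~$t_0$, a guess~$\hat X_0$, and the measurements on $[t_0,t]$. It need not be continuous or finite-dimensional, and it may be designed for one particular motion and one set~$\Out$.

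\begin{defn}
An estimator has \emph{local rate} $\lambda>0$ along a given motion if there is $M>0$ with the following property. For all $t>t_0\ge0$, there is $\varepsilon_0>0$ such that
\begin{equation}\label{eq:local}
\abs{\hat\gamma(t)-\gamma'(t)}\le Me^{-\lambda(t-t_0)}\abs{\hat X_0-X'(t_0)}+M\delta(t)
\end{equation}
whenever the actual motion $(R',V')$ is $\varepsilon_0$-close to the given one in $C^1([t_0,t])$, and both $\abs{\hat X_0-X'(t_0)}$ and $\delta(t)$ are at most~$\varepsilon_0$.
\end{defn}

Primes denote quantities attached to the actual motion. The last term of~\eqref{eq:local} is the requirement of a finite noise gain.

\begin{thm}\label{th:converse}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{itemize}
\item[\textup{(i)}] Some estimator has a positive local rate along the motion if and only if \eqref{eq:r0} holds and $\lambda^*>0$. In that case, $\lambda^*$ is the supremum of the local rates of all estimators.
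\item[\textup{(ii)}] If an estimator that does not use~$\beta_m$ has a positive local rate, then $V\times E_3=0$ on~$\Out$.
\end{itemize}
\end{thm}

\begin{proof}
Assume~\eqref{eq:r0} and $0<\lambda<\lambda^*$. On a given interval $[t_0,t]$, all close enough motions satisfy the hypotheses of Theorem~\ref{th:main} with the constants $\bar v+1$, $\bar a+1$, $r_0/2$, $\mu$ and $\kappa+1$. These do not depend on the interval, so the observer has local rate~$\lambda$.

Conversely, let an estimator have local rate~$\lambda$. We use the classical comparison of two trajectories, see~\cite{SW}. Let $[s,t]\subset\Out$. Start the estimator at~$s$ from~$X(s)$, and feed it the exact data of the given motion. By~\eqref{eq:local}, it returns $\gamma(t)$. The same data are also corrupted measurements of any nearby motion. Every close enough motion therefore satisfies
\begin{equation}\label{eq:two}
\abs{\gamma'(t)-\gamma(t)}\le Me^{-\lambda(t-s)}\abs{X'(s)-X(s)}+M\sup_{[s,t]}\bigl(\abs{v'-v}+\abs{a'-a}+\abs{\beta'-\beta}\bigr).
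\end{equation}
We apply this to two families of motions, each tending to the given one in $C^1([s,t])$ as $\varepsilon\downarrow0$.

\emph{First family.} Let $n$ be a unit vector, and let $p$ be affine with $p(s)=0$ and $p(t)=1$. Set
\[
R':=\exp(\varepsilon pS(n))R,\qquad \dot V'=gE_3+R'a,\qquad V'(s)=V(s).
\]
Then $X'(s)=X(s)$, $a'=a$ and $\abs{V'-V}\le\varepsilon\bar a(t-s)$. Hence
\[
\abs{v'-v}\le\varepsilon\bar a(t-s)+\varepsilon\abs{n\times V},\qquad \abs{\beta'-\beta}\le\varepsilon\abs{n\times B},
\]
while $\abs{\gamma'(t)-\gamma(t)}=\varepsilon g\abs{n\times E_3}+o(\varepsilon)$. Divide~\eqref{eq:two} by~$\varepsilon$, let $\varepsilon\downarrow0$, and then let $t\downarrow s$. For every $s\in\Out$, we obtain
\begin{equation}\label{eq:axis}
g\abs{n\times E_3}\le M\abs{n\times V(s)}+M\abs{n\times B}.
\end{equation}
The choice $n=B$ gives $r(s)\ge h/M$, which is~\eqref{eq:r0} with $r_0:=h/M$.

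If the estimator does not use~$\beta_m$, we may feed it~$\beta'$ without changing its output. The last term of~\eqref{eq:axis} then disappears. Choosing $n$ with $n\times V(s)=0$ shows that $n$, hence $V(s)$, is vertical. This proves~(ii).

\emph{Second family.} Fix $\mu<\lambda$, and choose $T>0$ with $Me^{-\lambda T}\le\frac12e^{-\mu T}$. Let $[s,t]$ be a $T$-window on which $\int c<\mu T$. Let $p$ solve $\dot p=-cp$ with $p(s)=1$, so that $p(t)>e^{-\mu T}$ and $0<p\le e^{hT/r_0}$. Set
\[
R':=\exp(\varepsilon pS(B))R,\qquad V':=\exp(\varepsilon pS(B))V .
\]
Then $v'=v$ and $\beta'=\beta$. So $r$ and the frame $(f_1,f_2,f_3)$ are unchanged, while $\alpha'=\alpha-\varepsilon p$. In particular $\abs{X'-X}=\abs{\gamma'-\gamma}=\varepsilon hp+O(\varepsilon^2)$. Lemma~\ref{le:linear}, applied to both motions, gives $a_3'=a_3$ and
\[
a_1'-a_1=-\varepsilon hp\sin\alpha+O(\varepsilon^2),\qquad a_2'-a_2=\varepsilon r(\dot p+cp)+O(\varepsilon^2)=O(\varepsilon^2),
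\]
uniformly on $[s,t]$. Dividing~\eqref{eq:two} by~$\varepsilon h$ and letting $\varepsilon\downarrow0$, we find
\[
e^{-\mu T}\le Me^{-\lambda T}+Me^{hT/r_0}\max_{[s,t]}\abs{\sin\alpha}.
\]
Thus $\max\abs{\sin\alpha}\ge e^{-\mu T-hT/r_0}/(2M)$. Since $\alpha$ has Lipschitz constant $(\bar a+h)/r_0$, it follows that $\int_s^t\sin^2\alpha\ge\eta$, for some $\eta>0$ independent of the window. Proposition~\ref{pr:rate}(a) gives $\lambda^*\ge\mu$. As $\mu<\lambda$ was arbitrary, $\lambda^*\ge\lambda$, which completes~(i).
\end{proof}

Together, the two theorems say that whenever some estimator has a positive local rate, the observer \eqref{eq:obs}--\eqref{eq:jump} converges globally, at any smaller rate we choose.

\subsection{Gain tuning}
The choice $\lambda=0$, with any $Q$ and~$P_0$, requires no knowledge of the motion. Under (A1) and (A2), it gives~\eqref{eq:main} along every motion for which some estimator has a positive local rate. Under~\eqref{eq:r0} and the condition of Proposition~\ref{pr:rate}(b), every $\lambda\ge0$ is admissible. The constants $M$ and~$\delta_0$ depend on this choice.

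To recover the observer of~\cite{MSHH}, let $\Out=\emptyset$, $\lambda=0$ and $k,l,m>0$, and take
\[
Q:=\begin{pmatrix}k^2+l^2&0&0\\0&k^2l^2&0\\0&0&m^2\end{pmatrix}\otimes I_3,\qquad
P_0:=\begin{pmatrix}k+l&kl&0\\kl&kl(k+l)&0\\0&0&m\end{pmatrix}\otimes I_3 .
\]
The matrix $P_0$ is positive definite. The terms in $S(\omega_m)$ cancel from~\eqref{eq:ric}, and substitution shows that $P\equiv P_0$. Equation~\eqref{eq:obs} becomes
\begin{align*}
\dot{\hat v}&=\hat v\times\omega_m+a_m+\hat\gamma-(k+l)(\hat v-v_m),\\
\dot{\hat\gamma}&=\hat\gamma\times\omega_m-kl(\hat v-v_m),\\
\dot{\hat\beta}&=\hat\beta\times\omega_m-m(\hat\beta-\beta_m).
\end{align*}
This is the observer of~\cite{MSHH} with scalar gains. In this case Theorem~\ref{th:main} makes no assumption on the motion, and $\hat\gamma$ does not depend on the magnetometer. By Theorem~\ref{th:converse}(ii), this independence cannot be kept through an outage in which the velocity has a horizontal component.

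\section{Examples}\label{sec:examples}
The following cases are solved in closed form; we report no numerical simulation. In all of them there is no gyro, that is $\Out=[0,\infty)$, and $B_3>0$.

\emph{Straight level motion.} Let $V=V_0(\cos\psi,\sin\psi,0)^T$, with constant speed $V_0>0$ and constant magnetic track~$\psi$, and let the attitude be any $C^1$ curve. Then $\abs a=g$. By~\eqref{eq:polar}, $r\cos\alpha=-V_0B_3\cos\psi$ and $r\sin\alpha=V_0\sin\psi$, so $r\ge V_0B_3$. From~\eqref{eq:H},
\[
\lambda^*=\begin{cases}
+\infty&\text{if }\sin\psi\ne0,\\
gB_1/(V_0B_3)&\text{on a southward track},\\
-gB_1/(V_0B_3)&\text{on a northward track}.
\end{cases}
\]
The gyro can thus be dispensed with on every track but one. With $B_1=B_3$ and $V_0=10\,\mathrm{m/s}$, the limiting rate on a southward track is about $0.98\,\mathrm{s}^{-1}$. The contrast between north and south recalls the northerly turning error of the aircraft compass.

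\emph{Periodic paths.} Suppose $V$ is periodic, $V\times B$ never vanishes, and $V_2\not\equiv0$. Then (A2) and~\eqref{eq:r0} hold, and $\lambda^*=+\infty$ by Proposition~\ref{pr:rate}(b). This covers every level circle or figure eight traveled periodically at nonzero speed. By contrast, if the vehicle ever stops, then $r$ vanishes and no estimator has a positive local rate.

\emph{Mirror motions.} Suppose (A2) and~\eqref{eq:r0} hold, and $a_2\equiv0$, so that $a$, $v$ and~$\beta$ stay coplanar. Multiplying $R$ and~$V$ on the left by $\exp(2\alpha S(B))$ preserves $v$ and~$\beta$ and changes $\alpha$ into~$-\alpha$. By Lemma~\ref{le:linear}, it also preserves~$a$. When $\sin\alpha\ne0$, we obtain two different motions with identical measurements, which might seem to rule out global convergence. But $r\dot\alpha=-h\sin\alpha$ then drives $\alpha$ to~$0$ modulo~$2\pi$, and the two motions merge. This is the mechanism behind Lemma~\ref{le:detect}.

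\section{Conclusion}
The global exponential convergence proved in~\cite{MSHH} survives the loss of the rate gyro, for any length of time and any angular velocity, under two conditions on the velocity during outages. Given a dwell time and bounded velocity and acceleration during outages, these conditions are necessary for uniform exponential estimation with a finite noise gain. The observer approaches globally the best rate that such an estimator can have locally.

A gyro with arbitrary errors can therefore be ignored whenever the conditions allow it. Small biases on the sensors in use produce a proportional error, but they are not estimated. Estimating them without a gyro is a natural next question.

\end{document}
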